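# Simplifying Conformal Prediction-Powered Inference through a Pointwise Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction-powered inference, due to Csillag, Dall'Antonia, Struchiner and Goedert, replaces missing labels by prediction sets and pays for the replacement with a correction proportional to the miscoverage rate. Its validity was proved by conditioning on coverage, and its power was bounded through several pages of further estimates. We derive both from one pointwise inequality, whose proof takes two sentences. Validity for means, Z- and M-estimation and e-values follows by integrating it, and each power bound follows in a few lines. For Z-estimation, the shorter argument also removes an error term. Three of the original statements fail as printed; we give counterexamples and prove the corrected forms.

## 1 Introduction

Labels are often scarce where covariates are plentiful. Csillag et al. (2025), henceforth CDSG, propose to impute each missing label $Y$ by a prediction set $C(X)$. Their main result says that this is safe. If $\phi$ takes values in an interval of length $M$, and $C(X)$ misses $Y$ with probability $\varepsilon$, then

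$$\mathbb E[\inf\phi(C(X))]-M\varepsilon\;\le\;\mathbb E[\phi(Y)]\;\le\;\mathbb E[\sup\phi(C(X))]+M\varepsilon,$$

so inference on the imputed values gives valid inference on the true ones.

We show that the theory becomes simpler if the correction is made before taking expectations. Add $M$ to $\phi(Y)$ whenever the set misses the label. The result is never below the lower imputation, and its mean is $\mathbb E[\phi(Y)]+M\varepsilon$. This proves the lower bound, and subtracting $M$ proves the upper one.

**Our contributions**

- We prove the main bound of CDSG, with the same constants and without conditioning, and deduce the validity of their procedures. No result of CDSG is used.
- We replace their two long proofs, for the size of Z-estimation confidence sets and the growth rate of e-values, by short ones. This is where most of the saving lies, since their proof of the main bound was already brief.
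- We show by example that our corrections to three statements are needed. The main bound and the coverage guarantees for means and Z-estimation are unaffected.

### 1.1 Related work

**Prediction-powered inference.** Angelopoulos et al. (2023) debias point predictions using a labelled sample. CDSG instead use conformal prediction sets (Vovk et al., 2005). All procedures studied here are theirs, and theirs is the only earlier proof of these guarantees that we know. We refer throughout to their October 2025 arXiv text. We have not compared it with the ICML 2026 proceedings version, which may already contain some of the corrections.

**Worst-case expectations.** Bounding a mean when a known fraction of the data may be wrong is a classical problem of partial identification (Horowitz & Manski, 1995). Closer to our setting, Wang & Dobriban (2026, Lemma 2.1) compute the worst expected loss compatible with the coverage of a fixed set.

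**Pointwise certificates.** Integrating a pointwise inequality with an indicator penalty is a standard device, and we do not claim it as new. It is the principle behind the coupling inequality and behind weak duality. Ji et al. (2023), for example, use weak duality to obtain valid bounds on partially identified parameters.

## 2 Method

We begin with means, and then treat estimating equations and e-values. Our statements carry the same numbers as their counterparts in CDSG. The main lemma is proved here, and its consequences in Appendix A.

Let $(X,Y)$ be a random pair and $C:\mathcal X\to2^{\mathcal Y}$ a fixed set predictor. Write

$$I:=\mathbf 1[Y\notin C(X)],\qquad \varepsilon:=\mathrm{Err}(C)=\mathbb E[I].$$

We say that $\phi$ *has range* $[a,b]$ if $\phi(Y)\in[a,b]$ and $\phi(C(X))\subset[a,b]$ almost surely. The proof in CDSG uses both conditions. Given the first, one can enforce the second without changing $\varepsilon$, by deleting from $C(x)$ the labels at which $\phi$ leaves $[a,b]$.

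Infima and suprema are taken within $[a,b]$, so $\inf\emptyset=b$ and $\sup\emptyset=a$. Let $\operatorname{leb}$ denote Lebesgue measure and $\operatorname{hull}$ the convex hull. Every $S\subset[a,b]$ satisfies

$$\sup S-\inf S\le\operatorname{leb}\operatorname{hull}(S),\tag{1}$$

with equality when $S\neq\emptyset$. All quantities that we integrate are assumed measurable, and $\alpha\in(0,1)$ is fixed.

### 2.1 Warmup: mean estimation

**Lemma 2.1 (main bound).** *Let $\phi$ have range $[a,b]$, and let $M=b-a$. Then, almost surely,*

$$\inf\phi(C(X))\le\phi(Y)+MI,\qquad \phi(Y)-MI\le\sup\phi(C(X)).\tag{2}$$

*Taking expectations,*

$$\mathbb E[\inf\phi(C(X))]-M\varepsilon\le\mathbb E[\phi(Y)]\le\mathbb E[\sup\phi(C(X))]+M\varepsilon.\tag{3}$$

*Proof.* The number $\phi(Y)+MI$ either belongs to $\phi(C(X))$ or is at least $a+M=b$. The number $\phi(Y)-MI$ either belongs to $\phi(C(X))$ or is at most $b-M=a$. ∎

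*Remark 2.2.* The proof of (2) uses no probability. It therefore applies unchanged when $\phi$, $C$, $a$ and $b$ are random, as they will be in Section 2.3.

Put $m_-=\mathbb E[\inf\phi(C(X))]$ and $m_+=\mathbb E[\sup\phi(C(X))]$. Both can be estimated from unlabelled data. Let $\widehat L,\widehat U$ be any statistics with

$$\mathbb P[\widehat L\le m_-]\ge1-\alpha/2,\qquad\mathbb P[m_+\le\widehat U]\ge1-\alpha/2.\tag{4}$$

**Proposition 2.3.** *The interval $[\widehat L-M\varepsilon,\ \widehat U+M\varepsilon]$ contains $\mathbb E[\phi(Y)]$ with probability at least $1-\alpha$.*

Its length splits into set size, miscoverage and sampling error.

**Proposition 2.4.** *Suppose $C(X)$ is almost surely nonempty. Whenever the interval above is nonempty, its length is*

$$\mathbb E[\operatorname{leb}\operatorname{hull}(\phi(C(X)))]+2M\varepsilon+(m_--\widehat L)+(\widehat U-m_+).$$

### 2.2 Z-estimation and M-estimation problems

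Let $\theta^\star\in\Theta$ satisfy $\mathbb E[\psi(Y;\theta^\star)]=0$. Suppose $\psi(\cdot;\theta)$ has range $[a_\theta,b_\theta]$, of length $M_\theta$. For each $\theta$, take $\widehat L_\theta,\widehat U_\theta$ satisfying (4) for $\phi=\psi(\cdot;\theta)$, and set

$$\widehat C_\alpha:=\{\theta\in\Theta:\ \widehat L_\theta-M_\theta\varepsilon\le0\le\widehat U_\theta+M_\theta\varepsilon\}.\tag{5}$$

**Proposition 2.5.** $\mathbb P[\theta^\star\in\widehat C_\alpha]\ge1-\alpha$.

To bound the size of this set, let $m_\pm$ refer to $\phi=\psi(\cdot;\theta^\star)$, and put $\Delta_L=|m_--\widehat L_{\theta^\star}|$ and $\Delta_U=|\widehat U_{\theta^\star}-m_+|$.

**Proposition 2.6.** *Let $\Theta\subset\mathbb R$ have diameter at most $B$, and let $M_\theta\le M$ for all $\theta$. Suppose $\theta\mapsto\widehat L_\theta$ and $\theta\mapsto\widehat U_\theta$ have $K$-Lipschitz derivatives on $\operatorname{hull}(\Theta)$. Suppose their respective derivatives $p,q$ at $\theta^\star$ satisfy $pq>0$, and let $D_{\min}=\min\{|p|,|q|\}$. Then*

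$$\operatorname{leb}\widehat C_\alpha\le\frac{\mathbb E[\operatorname{leb}\operatorname{hull}(\psi(C(X);\theta^\star))]+2M\varepsilon+\Delta_L+\Delta_U+KB^2}{D_{\min}}.$$

The numerator in CDSG has the additional term $\max\{a_{\theta^\star},b_{\theta^\star}\}\,|1-D_{\min}/D_{\max}|$, where $D_{\max}=\max\{|p|,|q|\}$. This term is nonnegative, because $b_{\theta^\star}\ge\mathbb E[\psi(Y;\theta^\star)]=0$. We need neither it nor their assumption $\widehat L_\theta\le\widehat U_\theta$. On the other hand, they print $KB$ for $KB^2$ and allow $pq<0$. Section 3.2 shows that neither is possible.

For M-estimation, let $\theta^\star$ be an interior point of $\Theta\subset\mathbb R$ that minimizes the finite risk $\mathbb E[\ell(Y;\theta)]$. Assume that the loss is convex in $\theta$, or that it is differentiable with derivative dominated near $\theta^\star$ by an integrable function of $Y$. Interiority and domination are implicit in CDSG, who use the first-order condition and dominated convergence.

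Let $\ell'_-$ and $\ell'_+$ be the left and right derivatives in $\theta$, both with range $[a_\theta,b_\theta]$. They coincide for a differentiable loss, and they are the endpoints of the subdifferential for a convex one. Form the set (5), taking $\widehat L_\theta$ as in (4) for $\ell'_-(\cdot;\theta)$ and $\widehat U_\theta$ as in (4) for $\ell'_+(\cdot;\theta)$.

**Proposition 2.7.** *This set contains $\theta^\star$ with probability at least $1-\alpha$.*

For differentiable losses, Proposition 2.6 with $\psi=\ell'$ bounds its size.

### 2.3 Inference with e-values

Let $(X_i,Y_i)_{i\ge1}$ be adapted to a filtration $(\mathcal F_i)$. A *test supermartingale* is a nonnegative process that starts at $1$ and is a supermartingale under the null hypothesis. Let $E_n=\prod_{i\le n}e_i(Y_i)$ be one.

Suppose $e_i$ has range $[a_i,b_i]$ with respect to a set predictor $C_i$, with $a_i>0$. The functions $e_i$, the predictors $C_i$, the bounds $a_i,b_i$ and the bets $\eta_i\ge0$ are all predictable. Put

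$$M_i=b_i-a_i,\qquad I_i=\mathbf 1[Y_i\notin C_i(X_i)],\qquad\varepsilon_i=\mathbb E[I_i\mid\mathcal F_{i-1}],\qquad Z_i=\inf e_i(C_i(X_i)).$$

For i.i.d. data, $\varepsilon_i=\mathrm{Err}(C_i)$. The process of CDSG is

$$E_n^{\rm ppi}:=\prod_{i\le n}G_i,\qquad G_i:=1+\eta_i(Z_i-M_i\varepsilon_i-1).$$

**Proposition 2.8.** *Suppose every $G_i$ is nonnegative, as is guaranteed by $\eta_i(1-a_i+M_i\varepsilon_i)\le1$. Then $(E^{\rm ppi}_n)$ is a test supermartingale. In particular, under the null, $\mathbb E[E^{\rm ppi}_\tau]\le1$ for every stopping time $\tau$.*

For the growth rate, let $W_i=\operatorname{leb}\operatorname{hull}(\log e_i(C_i(X_i)))$ and $h_i=\log(b_i/a_i)+\eta_iM_i$. The null is no longer assumed.

**Proposition 2.9.** *Let $r\ge1$ be a constant such that $G_i\ge1/r$ almost surely for all $i$. Whenever $\mathbb E[\log E_n]$ is defined,*

$$\mathbb E[\log E_n]\le\mathbb E[\log E_n^{\rm ppi}]+\sum_{i=1}^n\mathbb E\Big[W_i+r\,h_i\varepsilon_i+r\,|1-\eta_i|\,|Z_i-1|\Big].$$

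Dividing by $n$ and rearranging gives the bound of CDSG. Their statement omits the lower bound on $G_i$, but their proof uses it: they take $r$ to be the larger of $1$ and the reciprocal of $1+\eta_i(a_i-M_i\varepsilon_i-1)$, a quantity that is at most $G_i$.

## 3 Comparisons and Counterexamples

### 3.1 Comparison with the previous proofs

**The main bound.** CDSG split each of two expectations according to coverage, and bound the four resulting conditional expectations. We use the same two facts as they do, membership and boundedness, but need no decomposition. The gain here is modest. The resulting form (2) can, however, be combined with other pointwise estimates before integrating.

**The size of the confidence set.** Both proofs start from Taylor's theorem. CDSG then solve for the endpoints of an enclosing interval and subtract two fractions with different denominators. This leads to a chain of triangle inequalities, two cases according to which slope is smaller, and the extra term. We observe that the main bound makes both numerators nonnegative once sampling error is included. Both denominators can then be replaced by $D_{\min}$ at once, and those steps disappear.

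**The growth rate.** CDSG carry a Lipschitz estimate for the logarithm through a long chain of expectations. We add (2) to an instance of $\log x\le x-1$ and integrate once.

### 3.2 The corrections for Z-estimation

In both examples $C\equiv\mathcal Y$ and $\psi$ does not depend on $y$, so the miscoverage and set-size terms vanish. Also $D_{\min}=D_{\max}$, and $\widehat L_\theta\le\psi(y;\theta)\le\widehat U_\theta$ holds surely.

**The term $KB$ is too small.** Take $\Theta=[-6,6]$ and $\psi=\sin(\theta/2)$, so $\theta^\star=0$. Let $\widehat L_\theta=\psi-1$ and $\widehat U_\theta=\psi+1$. Then $\widehat C_\alpha=\Theta$ has length $12$. Here $K=1/4$, $B=12$, $p=q=1/2$ and $\Delta_L=\Delta_U=1$, so the printed bound is $2(2+3)=10$.

**The slopes must have the same sign.** Take $\Theta=[-1,1/4]$, $\psi=\theta$, $\widehat L_\theta=\theta-1/2$ and $\widehat U_\theta=1/2-\theta$. Then $\widehat C_\alpha=\Theta$ has length $5/4$. Here $K=0$, $D_{\min}=1$ and $\Delta_L=\Delta_U=1/2$, so the printed bound is $1$.

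### 3.3 The corrections for e-values

Take i.i.d. data with $Y_i$ uniform on $\{1/2,3/2\}$ and $X_i$ an independent fair bit. Let $e_i(y)=y$, $[a_i,b_i]=[1/2,3/2]$, $C_i(0)=\{1/2\}$ and $C_i(1)=\{1/2,3/2\}$. Then $E_n$ is a martingale, $Z_i=1/2$, $\varepsilon_i=1/4$ and $G_i=1-3\eta_i/4$.

**The range of bets has a sign error.** The printed condition $\eta_i\le(1-a_i-M_i\varepsilon_i)^{-1}$ allows $\eta_i=4$. This gives $G_i=-2$, so $E_2^{\rm ppi}=4$ surely, which is not an e-value.

**The growth bound needs a floor on the factors.** The bet $\eta_i=4/3$ is allowed by both the printed and the corrected condition, and it gives $G_i=0$. Then $\mathbb E[\log E_n^{\rm ppi}]=-\infty$ while all other terms are finite, so no constant $r$ works.

## 4 Conclusion

The guarantees of conformal prediction-powered inference come from the pointwise inequality (2). Its expectation gives coverage, and its conditional expectation gives anytime validity. Applied to logarithms it bounds the growth rate, and applied at the true parameter it supplies the signs needed to bound the size of the confidence set.

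## References

- A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.
- D. Csillag, P. Dall'Antonia, C. J. Struchiner and G. T. Goedert. Extending prediction-powered inference through conformal prediction. arXiv:2510.16166, 2025. Also in ICML 2026.
- J. L. Horowitz and C. F. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 63(2):281–302, 1995.
- W. Ji, L. Lei and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
- A. Ramdas and R. Wang. Hypothesis testing with e-values. *Foundations and Trends in Statistics*, 1(1–2):1–390, 2025.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- T. Wang and E. Dobriban. Optimal decision-making based on prediction sets. arXiv:2602.00989, 2026.

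## A Theorems and Proofs

**Proof of Proposition 2.3.** With probability at least $1-\alpha$, both events in (4) occur. Then (3) gives $\widehat L-M\varepsilon\le\mathbb E[\phi(Y)]\le\widehat U+M\varepsilon$. ∎

**Proof of Proposition 2.4.** The length is $\widehat U-\widehat L+2M\varepsilon$. By the equality case of (1), $m_+-m_-=\mathbb E[\operatorname{leb}\operatorname{hull}(\phi(C(X)))]$, so the stated expression equals this length. ∎

**Proof of Proposition 2.5.** Apply Proposition 2.3 to $\phi=\psi(\cdot;\theta^\star)$, whose mean is $0$. ∎

**Proof of Proposition 2.6.** Since $\mathbb E[\psi(Y;\theta^\star)]=0$, inequality (3) shows that

$$A_L:=(M\varepsilon-m_-)+\Delta_L+\tfrac12KB^2,\qquad A_U:=(M\varepsilon+m_+)+\Delta_U+\tfrac12KB^2$$

are nonnegative. Let $\theta=\theta^\star+t\in\widehat C_\alpha$, so that $|t|\le B$, $\widehat L_\theta\le M\varepsilon$ and $\widehat U_\theta\ge-M\varepsilon$. By Taylor's theorem,

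$$pt\le\widehat L_\theta-\widehat L_{\theta^\star}+\tfrac12KB^2\le A_L,\qquad -qt\le\widehat U_{\theta^\star}-\widehat U_\theta+\tfrac12KB^2\le A_U.$$

As $p$ and $q$ have the same sign, $\operatorname{sign}(p)\,t\in[-A_U/D_{\min},\,A_L/D_{\min}]$. Hence $\operatorname{leb}\widehat C_\alpha\le(A_L+A_U)/D_{\min}$. Bounding $m_+-m_-$ by (1) finishes the proof. ∎

**Proof of Proposition 2.7.** For small increments, the difference quotients of $\ell(Y;\cdot)$ at $\theta^\star$ are dominated by an integrable variable. In the differentiable case this is the mean value theorem. In the convex case, for small $\delta>0$, those with increment at most $\delta$ in absolute value lie in $[a_{\theta^\star-\delta},b_{\theta^\star+\delta}]$. Minimality of $\theta^\star$ and dominated convergence therefore give

$$\mathbb E[\ell'_-(Y;\theta^\star)]\le0\le\mathbb E[\ell'_+(Y;\theta^\star)].$$

By (3), (4) and a union bound, with probability at least $1-\alpha$ the left side is at least $\widehat L_{\theta^\star}-M_{\theta^\star}\varepsilon$ and the right side is at most $\widehat U_{\theta^\star}+M_{\theta^\star}\varepsilon$. ∎

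**Proof of Proposition 2.8.** Under the null, $\mathbb E[e_i(Y_i)\mid\mathcal F_{i-1}]\le1$, because $E_{i-1}>0$. By (2),

$$0\le G_i\le1+\eta_i\,(e_i(Y_i)-1)+\eta_iM_i\,(I_i-\varepsilon_i).$$

Given $\mathcal F_{i-1}$, the right side has mean at most $1$. So $(E_n^{\rm ppi})$ is a nonnegative supermartingale starting at $1$. By the optional stopping theorem, such a process has mean at most $1$ at any stopping time, its value at infinity being its almost sure limit. ∎

**Proof of Proposition 2.9.** Applying (2) and (1) to $\log e_i$ gives

$$\log e_i(Y_i)\le\log Z_i+W_i+I_i\log(b_i/a_i).$$

Since $\log x\le x-1$ and $Z_i-G_i=(1-\eta_i)(Z_i-1)+\eta_iM_i\varepsilon_i$,

$$\log Z_i\le\log G_i+\frac{Z_i-G_i}{G_i}\le\log G_i+r\,|1-\eta_i|\,|Z_i-1|+r\,\eta_iM_i\varepsilon_i.$$

Substitute the second display into the first, sum over $i$ and take expectations. This is legitimate because each resulting term on the right is bounded below. Finally, predictability and $r\ge1$ give

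$$\mathbb E[I_i\log(b_i/a_i)]=\mathbb E[\varepsilon_i\log(b_i/a_i)]\le r\,\mathbb E[\varepsilon_i\log(b_i/a_i)].\qquad∎$$

## B Additional results

### B.1 Algorithms atop e-values

By Proposition 2.8, any procedure whose guarantee requires only that its inputs be e-values, or test supermartingales, keeps that guarantee when given the processes $E^{\rm ppi}$.

For example, suppose $E^{\rm ppi}_n(\theta)$ tests the null $\theta^\star=\theta$. Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$ (see Ramdas & Wang, 2025). So, with probability at least $1-\alpha$, the sets $\{\theta:E^{\rm ppi}_n(\theta)\le1/\alpha\}$ contain $\theta^\star$ for all $n$ simultaneously.

### B.2 Estimation in higher dimensions

Let $\phi$ take values in $\mathbb R^d$, and let $v_1,\dots,v_d$ be an orthonormal basis such that $\langle\phi,v_j\rangle$ has range $[a_j,b_j]$. Lemma 2.1, applied to $\langle\phi,v_j\rangle$, bounds the $j$-th coordinate of $\mathbb E[\phi(Y)]$ with correction $(b_j-a_j)\varepsilon$. This implies the multivariate lemma of CDSG, read coordinatewise in this basis, whose correction is $\sum_k(b_k-a_k)\varepsilon$.
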